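# The Minimax Cost of a Short Prediction Horizon in Microgrid Dispatch with Demand Charges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand charges are billed monthly, whereas economic model predictive control of a microgrid battery sees about one day ahead. Guarantees relative to a supplied baseline leave open how close *any* controller can come to the monthly optimum. We study this question for the demand-charge part of the bill, with lossless storage of capacity $B$ and worst-case loads.

For one demand charge, exact $N$-step forecasts and no power limits, we determine the minimax excess peak for every $N\ge2$ and every billing length $T$. It is given by a scalar recursion and increases to $B/(2N-1)$ as $T\to\infty$.

For nondecreasing forecast error bounds $\varepsilon_k$ and unlimited charging power, we give a controller whose excess peak is at most the level $\rho$ solving $\sum_{|k|<N}(\rho-\varepsilon_{|k|})^+=B$. Given enough discharge power and a long billing period, this is optimal within a constant factor. It is asymptotically exact if $\varepsilon_k/k$ is nondecreasing.

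A second, on-peak charge changes the answer. Suppose forecasts are exact and the battery's discharge time is a whole number of steps, short relative to the tariff periods. Then the minimax regret equals one explicit positive constant for every horizon from one day to four days short of the month.

## 1 Introduction

Economic model predictive control (EMPC) is a common way to dispatch a battery energy storage system (BESS) in a microgrid (MG). Much of an MG's bill consists of demand charges, which price the largest grid import of the month. Forecasts cover only a day or two, and a peak cannot be undone. An operator therefore needs to know how much this mismatch of timescales must cost, and which controller loses the least.

The EMPC literature handles demand charges by adding running peaks to the state [3] and comparing the closed loop with a reference trajectory. In [2] the reference is known in advance, and in [4] it is updated online. Ghosh et al. [1], our starting point, prove that the asymptotic average cost is no worse than that of an arbitrary online reference. They apply this to a tariff with a non-coincident demand charge (NCDC) and an on-peak demand charge (OPDC).

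Three issues remain after [1]. First, the guarantee does not relate the closed loop to the monthly optimum or say which baseline to use. Second, the constant in the monthly bound exceeds the largest possible demand charge. Third, forecast errors are not covered, and in the reported experiments they make some of the schemes about 60% more expensive than their baselines.

General near-optimality results for predictive control rely on turnpike properties [5] or on decaying sensitivity to distant data [6]. A monthly peak couples arbitrarily distant times, so these properties cannot be presumed. Simulations confirm that short horizons can be costly under peak tariffs [7].

The closest results come from online algorithms. Bar-Noy, Johnson and Liu [8] characterize the optimal battery peak by interval averages and obtain harmonic competitive ratios when the maximum load is known. Mo et al. [9] treat storage that only discharges. Zhao, Lin and Chen [10] treat vehicle charging with forecasts of increasing precision. Both obtain the optimal ratio by solving optimization problems numerically. Recent work covers peak-aware procurement under unknown prices [11] and storage control with additive costs [12].

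From [8–10] we borrow the principle of keeping the import a fixed distance from the best peak consistent with the available data. To our knowledge, the smallest workable additive distance for a rechargeable battery with a receding forecast has not been determined. Neither has the minimax regret under two demand charges.

## 2 Contributions

All results concern demand charges under lossless storage dynamics. The upper bounds hold against every feasible reference at once, including the clairvoyant monthly optimum. The lower bounds hold for all controllers. Contributions 1–3 assume unlimited charging power.

1. For one demand charge, exact forecasts and no discharge limit, we find the minimax regret for all $T$ and $N\ge2$, with an optimal controller (Theorem 4). For long months it is about half of what conventional EMPC can lose.

2. For one demand charge and bounded forecast errors, we give a guarantee independent of $T$ (Theorem 8). With enough discharge power, it is exact as $T\to\infty$ when $\varepsilon_k/k$ is nondecreasing. For any other nondecreasing profile it is within a factor 16 for large $T$.

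3. For NCDC and OPDC together, exact forecasts and sufficiently long tariff periods, we determine the minimax regret up to rounding of the discharge time (Theorem 11). When no rounding occurs, a one-day horizon is already optimal among all horizons up to four days short of the month.

4. For equal charging and discharging limits, as in [1], the one-charge regret with exact forecasts remains $O(1/N)$ uniformly in $T$. The two-charge result holds under a stronger condition on the tariff periods (Proposition 12).

Section 3 fixes notation and Section 4 states the problem. Section 5 contains the results. Section 6 evaluates them for the MG of [1], and Section 7 concludes.

## 3 Notations

An interval $[s,t]$ is a set of consecutive integers, and $|I|$ is the number of elements of $I$. For a sequence $d$, we write $d(I)=\sum_{j\in I}d(j)$. We set $a^+=\max\{a,0\}$. Inequalities between vectors, including strict ones, are componentwise, and $\vee$ is the componentwise maximum.

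## 4 Problem formulation

### 4.1 System description

We use the MG model of [1], with energy measured in units of power times one sampling period. For $t\in[1,T]$, let $d(t)\in\mathbb R$ be the net load, $u(t)$ the grid import and $x(t)$ the usable stored energy. Given $x(1)\in[0,B]$, a trajectory is *feasible* if
$$
x(t+1)=x(t)+u(t)-d(t)\in[0,B],\qquad -r\le u(t)-d(t)\le r_c. \tag{1}
$$
Here $0<r\le B$, and $\kappa=B/r$ is the discharge time. The case $r=B$ means that there is no discharge limit. The charging limit $r_c$ is either $r$ or $\infty$.

**Assumption 1 (Charging power).** Except in Proposition 12 and its proof, $r_c=\infty$.

The demand charges are
$$
J(u)=R_1\max_{t}u(t)^+ + R_2\max_{t\ \text{on-peak}}u(t)^+,
$$
where $R_1>0$ is the NCDC rate and $R_2\ge0$ is the OPDC rate.

### 4.2 Receding horizon controllers and regret

Fix a horizon $N\ge2$ and error bounds $0=\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_{N-1}$. At time $t$ the controller measures $d(t)$ and receives forecasts satisfying
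$$
|\hat d(j|t)-d(j)|\le\varepsilon_{j-t},\qquad t<j\le\min\{t+N-1,T\}. \tag{2}
$$
Forecasts are *exact* if $\varepsilon\equiv0$. A controller is any rule that chooses $u(t)$ from the parameters and the data received so far, and always satisfies (1).

**Problem 2.** Determine the minimax regret
$$
\mathrm{Reg}(T,N)=\inf_{\text{controllers}}\ \sup_{d,\ \hat d,\ u^r}\ \bigl[J(u)-J(u^r)\bigr],
$$
where $\hat d$ satisfies (2) and $u^r$ is any feasible reference for the same load and initial state.

Randomization does not help. By convexity, the mean input of a randomized controller is feasible and costs no more than its expected cost.

### 4.3 Dispatch under import caps

Each of our controllers computes a cap $q(t)$ and charges as fast as the cap allows:
$$
u(t)=\min\{q(t),\ d(t)+r_c,\ d(t)+B-x(t)\}. \tag{3}
$$
The *excess* of step $t$ under a cap $q$ is $\varphi_t(q)=\max\{d(t)-q,-r_c\}$. Under Assumption 1 it equals $d(t)-q$. The excess of an interval is the sum over its steps. Put $B_I=x(1)$ if $1\in I$, and $B_I=B$ otherwise. The following criterion is standard; compare [8].

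**Lemma 3 (Feasible caps).** A feasible trajectory on $[1,n]$ with $u\le q$ exists if and only if
$$
q(t)\ge d(t)-r\quad(t\le n),\qquad \sum_{t\in I}\varphi_t(q(t))\le B_I\quad\text{for all intervals } I\subseteq[1,n]. \tag{4}
$$
In that case (3) generates such a trajectory. This holds for either value of $r_c$.

*Proof.* Any such trajectory satisfies $\varphi_t(q(t))\le x(t)-x(t+1)\le r$, which gives (4).

Conversely, (3) gives $x(t+1)=\min\{B,x(t)-\varphi_t(q(t))\}$ and respects the power limits. Let $s\le t+1$ be the last time at which $x(s)=B$, or $s=1$ if there is none. Then $x(t+1)=x(s)-\sum_{j=s}^t\varphi_j(q(j))\ge0$ by (4). ∎

## 5 Minimax optimal MG dispatch

### 5.1 One demand charge with exact forecasts

Our baseline is the best peak achievable in hindsight on $[1,n]$. By Lemma 3 it equals
$$
v(n)=\max\Bigl\{0,\ \max_{t\le n}d(t)-r,\ \max_{I\subseteq[1,n]}\frac{d(I)-B_I}{|I|}\Bigr\}.
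$$
Set $v(n)=v(T)$ for $n>T$. Then $v(t+N-1)$ is known at time $t$.

Define $m_1=\dots=m_N=0$, and define $m_t$ for $t>N$ by
$$
\sum_{s<t}(1+m_s-m_t)^+=a_t,\qquad a_t:=\min\{t,N\}-1. \tag{5}
$$
Equation (5) also holds for $t\le N$. For $t\ge N$, the function $m\mapsto\sum_{s\le t}(1+m_s-m)^+$ decreases strictly from $N$ to $0$ on $[m_t,m_t+1]$. Hence $m_{t+1}$ is unique and $0<m_{t+1}-m_t<1$.

Monotonicity also gives a comparison rule for $t>N$:
$$
c_s\ge m_s\ \ (s<t)\quad\text{and}\quad\sum_{s<t}(1+c_s-c_t)^+\le N-1\quad\Longrightarrow\quad c_t\ge m_t. \tag{6}
$$
The rule remains true with all three inequalities reversed.

**Theorem 4 (Exact cost of the timescale mismatch).** Let $R_2=0$, let forecasts be exact, and let Assumption 1 hold. Put
$$
\rho_{T,N}=B\max_{1\le n\le T}\frac{m_n}{n}.
$$
The controller (3) with $q(t)=v(t+N-1)+\rho_{T,N}$ is feasible and has regret at most $R_1\rho_{T,N}$. If $r=B$, then for every initial state
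$$
\mathrm{Reg}(T,N)=R_1\,\rho_{T,N}.
$$

The proof rests on an extremal problem.

**Lemma 5 (Largest energy deficit).** Fix $n\ge1$ and $\beta\ge0$. For intervals $I\subseteq[1,n]$, let $\beta_I=\beta$ if $1\in I$ and $\beta_I=B$ otherwise. Consider all sequences $d$ and nondecreasing sequences $w$ with
$$
d(I)\le\beta_I+|I|\,w_{\max I}\quad\text{for all } I. \tag{7}
$$
The maximum of $\sum_{j=1}^n\bigl(d(j)-w_{\min\{j+N-1,n\}}\bigr)$ over these pairs is $\beta+Bm_n$. It is attained with $d,w\ge0$.

*Proof.* Let $\Pi$ be a partition of $[1,n]$ into intervals. Let $\alpha_t(\Pi)$ count the indices $s<t$ in the same block as $t$. Counting the occurrences of each increment of $w$ gives
$$
\sum_{I\in\Pi}|I|\,w_{\max I}-\sum_{j=1}^n w_{\min\{j+N-1,n\}}=\sum_{t=2}^n(w_t-w_{t-1})\bigl(\alpha_t(\Pi)-a_t\bigr). \tag{8}
$$

*Upper bound.* We choose $\Pi$ by systematic sampling [13]. Let $U$ be uniform on $[0,1)$, and let the blocks be the level sets of $t\mapsto\lfloor m_t+U\rfloor$. Then $\mathbb E|\Pi|=1+m_n$.

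Two indices $s<t$ share a block with probability $(1+m_s-m_t)^+$. By (5), $\mathbb E\alpha_t=a_t$, so the right side of (8) has mean zero. Summing (7) over the blocks and taking expectations gives the bound $\beta+Bm_n$.

*Attainment.* Consider the following linear program over probability distributions on partitions:
$$
\text{minimize }\ \mathbb E|\Pi|-1\qquad\text{subject to }\ \mathbb E\alpha_t\le a_t\quad(2\le t\le n).
$$
For a feasible distribution, let $c_t$ be the expected number of cuts to the left of $t$. By the union bound, $s<t$ share a block with probability at least $(1+c_s-c_t)^+$. Induction with (6) gives $c_n\ge m_n$. The distribution above is feasible, so the value of the program is $m_n$.

By linear programming duality, there are $\sigma_t\ge0$ such that
$$
|\Pi|-1+\sum_{t=2}^n\sigma_t\bigl(\alpha_t(\Pi)-a_t\bigr)\ge m_n\quad\text{for every }\Pi. \tag{9}
$$
Set $w_t=B\sum_{s=2}^t\sigma_s$ and $S_0=0$. Let $S_t$ be the minimum of $\sum_{I\in\Pi}(\beta_I+|I|w_{\max I})$ over partitions of $[1,t]$, and put $d(t)=S_t-S_{t-1}$.

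Appending $[s,t]$ to an optimal partition of $[1,s-1]$ proves (7). By (8) and (9),
$$
S_n-\sum_{j=1}^n w_{\min\{j+N-1,n\}}\ge\beta+Bm_n .
$$
Finally, adding one large constant to all entries of $d$ and $w$ changes neither (7) nor the objective. ∎

*Proof of Theorem 4.* We have $q(t)\ge v(t)\ge d(t)-r$. Let $I$ be an interval of length $n$, and relabel it as $[1,n]$. Apply Lemma 5 with $\beta=B_I$ and with $w$ the restriction of $v$ to $I$. Since $v$ is nondecreasing,
$$
d(I)-q(I)\le B_I+Bm_n-n\rho_{T,N}\le B_I .
$$
Lemma 3 gives feasibility. The peak is at most $v(T)+\rho_{T,N}$, and $v(T)$ is the optimal peak.

Now let $r=B$, and let a controller have regret at most $R_1\rho'$. Fix $n\le T$ and take the extremal $d,w\ge0$ of Lemma 5 with $\beta=x(1)$. For $k\le n$, let $d^k$ equal $d$ up to time $k$ and zero afterwards. By (7) and Lemma 3, the optimal peak for $d^k$ is at most $w_k$.

Up to time $j$, the controller cannot distinguish $d^n$ from $d^k$ with $k=\min\{j+N-1,n\}$. On $d^n$ it must therefore choose $u(j)\le w_{\min\{j+N-1,n\}}+\rho'$ for all $j\le n$. Summing (1) gives
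$$
0\le x(n+1)\le n\rho'-Bm_n .
$$
As $n$ was arbitrary, $\rho'\ge\rho_{T,N}$. ∎

**Corollary 6 (Closed forms).**

(a) For $t\ge N$, $m_t=\sum_{j=N}^{t-1}1/j$ as long as this sum is at most $1$.

(b) For all $T$,
$$
\Bigl(1-\frac NT\Bigr)\frac B{2N-1}\le\rho_{T,N}\le\frac B{2N-1}.
$$

(c) If $N\to\infty$ and $T/N\to\tau\in[1,\infty)$, then
$$
\frac{N\rho_{T,N}}{B}\to\max_{1\le\theta\le\tau}\frac{M^{-1}(\theta)}{\theta},\qquad M(m)=\sum_{j=0}^{\lfloor m\rfloor}\frac{(j-m)^je^{m-j}}{j!}.
$$
Here $M(m)$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $m$.

The proof is in Appendix A.

**Remark 7 (Conventional EMPC).** Consider an EMPC that minimizes the predicted running peak subject to a terminal constraint $x\ge x_f$, where $x_f=0$ is allowed. Let $r=B$, $T\ge N$ and $x(1)=x_f$. Take $d(t)=c\ge0$ for $t<T$ and $d(T)=c+B$.

This EMPC imports $c$ until the last step enters its horizon, and then needs a peak of at least $c+B/N$. The constant cap $c+B/T$ is feasible. Its regret is thus at least $R_1B(1/N-1/T)$, about twice the minimax value when $T\gg N\gg1$.

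### 5.2 One demand charge with imperfect forecasts

Let $\rho>0$ be the solution of
$$
\sum_{|k|<N}(\rho-\varepsilon_{|k|})^+=B. \tag{10}
$$
It is the level reached when the battery capacity is poured into the error profile mirrored about the present. In particular, $B/(2N-1)\le\rho\le B$. Let $h$ be the largest $k<N$ with $\varepsilon_k<\rho$, and put $W=2h+1$. Then
$$
W\rho=B+\sum_{|k|\le h}\varepsilon_{|k|}. \tag{11}
$$

The baseline now uses a window centred on the present. Define the optimistic load $\underline d(j|t)$ as $d(j)$ for $j\le t$ and as $\hat d(j|t)-\varepsilon_{j-t}$ for $j>t$. Put
$$
b(t)=\max\Bigl\{d(t)-r,\ \max_{I\subseteq[t-h,t+h]\cap[1,T]}\frac{\sum_{j\in I}\underline d(j|t)-B_I}{|I|}\Bigr\}.
$$

**Theorem 8 (Cost of forecast errors).** Let $R_2=0$, let Assumption 1 hold, and put $k_0=\lceil\kappa\rceil$.

(a) The controller (3) with $q(t)=b(t)+\rho$ is feasible. For every feasible reference $u^r$ and every $t$,
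$$
u(t)\le\rho+\max_{|j-t|\le h}u^r(j).
$$
In particular, $\mathrm{Reg}(T,N)\le R_1\rho$ for all $T$.

(b) If $\varepsilon_k/k$ is nondecreasing for $1\le k<N$, $r\ge\min\{2\rho,B\}$ and $T>k_0$, then
$$
\mathrm{Reg}(T,N)\ge R_1\Bigl(\rho-\frac B{T-k_0}\Bigr).
$$

(c) For any nondecreasing profile, if $r\ge\rho/2$ and $T\ge8N+k_0$, then $\mathrm{Reg}(T,N)\ge R_1\rho/16$.

*Proof of (a).* Since $\underline d\le d$, Lemma 3 applied to $u^r$ gives $b(t)\le\max_{|j-t|\le h}u^r(j)$. Also $q(t)\ge d(t)-r$. It remains to prove $d(I_0)\le B_{I_0}+q(I_0)$ for each interval $I_0$. Relabel $I_0$ as $[1,n]$.

We reflect the centred windows at the ends of $I_0$. Let $\pi:\mathbb Z\to[1,n]$ be $2n$-periodic, with $\pi(i)=i$ on $[1,n]$ and $\pi(i)=2n+1-i$ on $[n+1,2n]$. This map is 1-Lipschitz. For $t,j\in[1,n]$ set
$$
A_{tj}=\#\{k:\ |k|\le h,\ \pi(t+k)=j\}.
$$
We have $\pi(t+k)=j$ exactly when $k\equiv j-t$ or $k\equiv1-j-t$ modulo $2n$, and these residues differ. Hence $A$ is symmetric, and all its row and column sums equal $W$.

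For each $t$, cut the list $\pi(t-h),\dots,\pi(t+h)$ between $\pi(i)$ and $\pi(i+1)$ whenever $n$ divides $i$. Each piece lists, without repetition, an interval $I\subseteq I_0$ within distance $h$ of $t$. By (2) and the definition of $b$,
$$
d(I)\le B_I+|I|\,b(t)+2\sum_{j\in I}\varepsilon_{(j-t)^+}. \tag{12}
$$

For each $k\in[-h,h-1]$, exactly one $t\in[1,n]$ has $n\mid t+k$. So there are $n+2h$ pieces in total. Of these, $\sum_tA_{t1}=W$ contain the first step of $I_0$ and have $B_I=B_{I_0}$. The other $n-1$ have $B_I=B$.

By the symmetry of $A$, the Lipschitz property and (11),
$$
2\sum_{t,j}A_{tj}\varepsilon_{(j-t)^+}=\sum_{t,j}A_{tj}\varepsilon_{|j-t|}\le n\sum_{|k|\le h}\varepsilon_{|k|}=n(W\rho-B).
$$
Summing (12) over all pieces therefore gives
$$
W\,d(I_0)\le WB_{I_0}+(n-1)B+W\,b(I_0)+n(W\rho-B)\le W\bigl(B_{I_0}+q(I_0)\bigr).\qquad∎
$$

*Proof of (b).* We construct a load ramp that the forecasts conceal. The numbers $g_k=(2\varepsilon_k-\rho)/k$ increase with $k$. Let
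$$
\sigma=\max\{\rho/(h+1),\ g_h\},
$$
omitting $g_h$ if $h=0$. Since $\varepsilon_h<\rho$, we have $\sigma h\le\rho\le\sigma(h+1)$. Moreover $g_k\le\sigma$ for $1\le k\le h$. For $h<k<N$ we have $g_k\ge\sigma$, because $\varepsilon_{h+1}\ge\rho$.

Consequently the numbers
$$
e_k=\rho+\sigma k-2\varepsilon_{k^+}\qquad(k<N)
$$
are nonnegative for $|k|\le h$ and nonpositive otherwise. By (11), $\sum_k e_k^+=B$. Each $e_k$ is at most $\min\{2\rho,B\}\le r$.

Let $d(j)=0$ for $j\le k_0$, with exact forecasts of these steps. For $j>k_0$, let
$$
d(j)=r+\rho+\sigma j,\qquad \hat d(j|s)=d(j)-\varepsilon_{j-s}.
$$
For $t>k_0$, define another load $d^t$. It equals $d(j)$ for $j\le t$, equals $d(j)-2\varepsilon_{j-t}$ for $t<j<t+N$, and is zero afterwards. All forecasts issued at times $s\le t$ satisfy (2) for $d^t$ too, since $|2\varepsilon_{j-t}-\varepsilon_{j-s}|\le\varepsilon_{j-s}$.

For $d^t$, a reference can fill the battery in the first $k_0$ steps at power at most $r$. It then discharges $e_k^+$ at each later time $t+k$ with $k<N$. Its peak is at most $d(t)-\rho$.

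A controller with regret at most $R_1\rho'$ must therefore choose $u(t)\le d(t)-\rho+\rho'$ on the load $d$, for every $t>k_0$. Summing gives $(T-k_0)(\rho-\rho')\le B$. ∎

*Proof of (c).* Let $k^*$ be the least $k$ with $\varepsilon_k\ge\rho/2$, or $N$ if there is none. Equation (10) gives $B\ge k^*\rho$. Thus $L=\lceil B/\rho\rceil$ satisfies $k^*\le L<2N$, and $a=B/L$ lies between $\rho/2$ and $\rho$.

Consider two loads. Both start with $k_0$ zeros, followed by $2L$ steps at $r+a/2$. The next $2L$ steps are at $r$ for the low load and at $r+a$ for the high load. Both are zero afterwards. Forecasts of the second plateau at leads of at least $k^*$ equal $r+a/2$, and all other forecasts are exact.

Spending a full battery on one plateau gives peak $r$ for the low load and $r+a/2$ for the high load. The controller cannot distinguish the loads during the first $L$ steps of the first plateau. If its regret is at most $R_1\rho'$, then on the high load it imports at most $r+\rho'$ in those steps. In the next $3L$ steps it imports at most $r+a/2+\rho'$.

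Its net discharge is then at least $3B/2-4L\rho'$, and this cannot exceed $B$. Hence $\rho'\ge a/8\ge\rho/16$. ∎

**Remark 9 (Implementation).** The controller ignores every forecast whose error bound reaches $\rho$. Applying (a) to the idle reference bounds its charging power by $\rho+\max_{|j-t|\le h}d(j)-d(t)$. Its guarantee therefore also holds under a finite charging limit, on any load for which this quantity stays below that limit.

### 5.3 Non-coincident and on-peak charges together

Now let $R_2>0$. The month consists of alternating *runs* of $\mu_1$ off-peak steps (type 1) and $\mu_2$ on-peak steps (type 2). The first and last runs may be truncated. A day has $D=\mu_1+\mu_2$ steps. Define
$$
\omega_1=\frac{R_2}{R_1+R_2},\qquad\omega_2=1-\omega_1,\qquad\delta_i=\omega_ir,\qquad\Gamma=\frac{R_1R_2}{R_1+R_2}\,r .
$$
Thus $R_1\delta_1=R_2\delta_2=\Gamma$.

**Assumption 10 (Length of the tariff periods).** We have $\mu_1\delta_1\ge2B$, $\mu_2\delta_2\ge B$ and $\mu_2\ge2\kappa$. The first run has at least $2\kappa$ steps.

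A *cap pair* is a vector $y$ with $y_1\ge y_2\ge0$. It imposes the cap $y_i$ on steps of type $i$. Let $\mathcal K_n$ be the set of cap pairs satisfying (4) on $[1,n]$. Let $\mathcal K'_n\subseteq\mathcal K_n$ consist of those under which every interval $I\subseteq[1,n]$ of length $D$ has excess at most $B_I-B$. Both sets are polyhedra, shrink as $n$ grows, and are upward closed among cap pairs.

Put $\ell_i(n)=\min\{y_i:y\in\mathcal K_n\}$. The vector $\ell(n)$ is a cap pair and is nondecreasing in $n$. Write $\iota(y)=(y_1,\min\{y_1,y_2\})$.

The controller starts from $y(0)=0$. At time $t$ it sets $n=\min\{t+D-1,T\}$ and
$$
y(t)=y(t-1)\vee\iota\bigl(\ell(n)+\lambda\delta\bigr), \tag{13}
$$
where $\lambda\in[0,1]$ is least such that $y(t)\in\mathcal K'_n$. It then applies (3) with the cap given by $y(t)$. The direction $\delta$ concedes equal amounts of money on the two charges, as in the equal-loss bargaining rule [14].

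**Theorem 11 (Regret under two demand charges).** Let forecasts be exact, and let Assumptions 1 and 10 hold. If $N\ge D$, the controller (13) is well defined and feasible, and has regret at most $\Gamma$. If $D\le N\le T-4D$, then
$$
\frac{\kappa}{\lceil\kappa\rceil}\,\Gamma\le\mathrm{Reg}(T,N)\le\Gamma .
$$
In particular, for integer $\kappa$ the minimax regret equals $\Gamma$ throughout this range of horizons.

*Proof.* We first establish two facts.

**(F1)** *If $z\in\mathcal K_n$ and a cap pair $z'$ satisfies $z'\ge z+(\alpha\delta_1,(1-\alpha)\delta_2)$ for some $0\le\alpha\le1$, then $z'\in\mathcal K'_n$.*

Indeed, the excess of any $D$ consecutive steps falls by at least $\alpha\mu_1\delta_1+(1-\alpha)\mu_2\delta_2\ge B$.

**(F2)** *With $\ell=\ell(n)$, we have $\iota(\ell+\delta)\in\mathcal K'_n$.*

If $\ell_2+\delta_2>\ell_1+\delta_1$, apply (F1) to $(\ell_1,\ell_1)\in\mathcal K_n$ with $\alpha=1$.

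Otherwise the pair is $\ell+\delta$, and it satisfies the first condition in (4). Let $H\subseteq[1,n]$ be an interval inside a run of type $i$. Its excess under the cap $\ell_i$ is at most $\min\{B_H,r|H|\}$. Its excess under $\ell_i+\delta_i$ is therefore at most
$$
\min\{B_H,r|H|\}-\omega_ir|H|. \tag{14}
$$
This proves (4) for intervals within one run.

Suppose $I$ meets $k\ge2$ runs, and split it into $k$ pieces. For either end piece, (14) is at most $B_H-\omega_iB$. If $1\notin H$, this follows by maximizing over $|H|$. If $1\in H$, it follows from the length of the first run. For an interior piece, (14) is at most $B-2\omega_iB$, since both $\mu_i\ge2\kappa$.

Each of the $k-1$ boundaries thus accounts for a deduction of $(\omega_1+\omega_2)B=B$. The excess of $I$ is at most $B_I+(k-1)B-(k-1)B=B_I$.

An interval of length $D$ has at most three pieces. Its excess is at most $B_I+2B-\mu_1\delta_1-\mu_2\delta_2\le B_I-B$. This proves (F2), so (13) is well defined.

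*Feasibility.* The first condition in (4) holds because $y(t)\in\mathcal K_t$. Split any interval $I$, from the left, into blocks of length $D$ and a shorter remainder. A block $H$ starting at $s$ is known at time $s$, and the caps applied on it are at least those of $y(s)$.

A full block therefore has excess at most $B_H-B$, and the remainder has excess at most $B_H$. The total is at most $B_I$, and Lemma 3 applies.

*Regret.* We claim that no $z\in\mathcal K'_n$ satisfies $z<y(t)$, where $n=\min\{t+D-1,T\}$. If $\lambda>0$, such a $z$ would contradict the minimality of $\lambda$. If $\lambda=0$, then $\ell(n)\le z<y(t-1)\vee\ell(n)$ forces $z<y(t-1)$. This is excluded by induction, starting from $y(0)=0$.

Let $y=y(T)$, and let $z\in\mathcal K_T$ be the pair of peaks of a reference. The regret is at most $R\cdot(y-z)$, where $R=(R_1,R_2)$. By (13),
$$
y\le\ell(T)+\delta\le z+\delta.
$$
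If $y_i\le z_i$ for some $i$, it follows that $R\cdot(y-z)\le\Gamma$.

Otherwise $z<y$. If $R\cdot(y-z)>\Gamma$, the open segment from $z$ to $y$ contains a cap pair $z'$ with $R\cdot(z'-z)=\Gamma$. By (F1), $z'\in\mathcal K'_T$. As $z'<y$, this contradicts the claim.

*Lower bound.* Let $k=\lceil\kappa\rceil\le\min\{\mu_1,\mu_2\}$ and $a=B/k\le r$. Take the on-peak run that starts in $[D+1,2D]$. Let the load be $3a$ on the $k$ steps before this run and $2a$ on its first $k$ steps. Elsewhere it is zero, except for one spike in the last $D$ steps. The spike is either $3a+r$ at an off-peak step or $2a+r$ at an on-peak step.

Since $N\le T-4D$, the controller passes both plateaus before the spike is visible. Let $p_1$ and $p_2$ be its largest imports on the two plateaus. It can discharge at most $B=ka$ across them, so
$$
(p_1-2a)+(p_2-a)\ge a. \tag{15}
$$

The references recharge at power at most $a$ when the load is zero, and discharge $r$ at the spike.

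- For the off-peak spike, a reference spends the battery on the second plateau and has peaks $(3a,a)$. The controller's peaks are at least $(3a,p_2)$, so its regret is at least $R_2(p_2-a)$.
- For the on-peak spike, a reference spends the battery on the first plateau and has peaks $(2a,2a)$. The controller's peaks are at least $(p_1,2a)$, so its regret is at least $R_1(p_1-2a)$.

By (15), one of these is at least $aR_1R_2/(R_1+R_2)=\Gamma\kappa/\lceil\kappa\rceil$. ∎

### 5.4 Limited charging power and the remaining bill

**Proposition 12 (Equal power limits).** Let $r_c=r$. The lower bounds in Theorems 8 and 11 remain valid. With exact forecasts, the following also hold.

(a) If $R_2=0$ and $N>\kappa+1$, then $\mathrm{Reg}(T,N)\le R_1B/(N-\kappa)$ for all $T$.

(b) If Assumption 10 holds and $\mu_i\delta_i\ge4B$ for $i=1,2$, then all conclusions of Theorem 11 hold.

The proof is in Appendix B.

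**Remark 13 (Energy charges and losses).** For a flat energy price $p$ and round-trip efficiency $\eta$, the other terms of the bill in [1] sum to
$$
p\sum_td(t)+\tfrac{3-\eta}2\,p\,\bigl(x(T+1)-x(1)\bigr)+(1-\eta)\,p\sum_t\bigl(d(t)-u(t)\bigr)^+ .
$$
They add at most $\frac{3-\eta}2pB$ to the regret, plus the loss cost of any additional discharged energy. We do not claim a bound on that last term that is uniform in $T$.

## 6 Case study and discussion

We evaluate the bounds with the Port of San Diego parameters of [1]. With 15-minute steps, these are $B=6000$ kW-steps, $r=700$ kW, $\mu_1=76$ and $\mu_2=20$. The rates are $R_1=24.48$ and $R_2=19.19$ dollars per kW. We take a 31-day month starting at midnight, so $T=2976$. Assumption 10 then holds.

Table 1 gives worst-case values over all loads. They are not simulations of the site's load.

**Table 1.** Minimax regret in dollars per month under Assumption 1, from Theorems 8 and 11.

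| Tariff | Forecasts | Lower bound | Upper bound |
|---|---|---:|---:|
| NCDC | exact, 24 h | 719 | 770 |
| NCDC | exact, 48 h | 333 | 384 |
| NCDC | $\varepsilon_k=k$ kW, 24 h or longer | 1,846 | 1,897 |
| NCDC and OPDC | exact, 1 to 27 days | 7,171 | 7,531 |

With a 700 kW charging limit, all lower bounds persist, and Proposition 12(a) gives an upper bound of 1,680 dollars in the first row. The site does not meet the stronger condition of Proposition 12(b).

The rows show different causes of loss. With one charge, the controller risks having too little stored energy, and a longer exact forecast reduces that risk. Once the error bound reaches the level in (10), a longer forecast no longer improves the guarantee.

With two charges, the controller must decide which peak to spend its energy on. The right decision can depend on the last day of the month, which even a 27-day forecast may miss.

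## 7 Conclusions and future work

For one demand charge, exact forecasts and no power limits, we determined the minimax cost of a finite prediction horizon. An optimal controller imports up to the hindsight peak plus an explicit margin. With unlimited charging power, a centred baseline extends the guarantee to bounded forecast errors. For two demand charges and sufficiently long tariff periods, a positive regret remains until the horizon covers nearly the whole month.

Open problems include the sharp constant for concave error profiles, the sharp one-charge constant when the charging limit binds, and two charges under forecast errors. A minimax treatment that includes arbitrage and loss costs is also open.

## Appendix A. Proof of Corollary 6

(a) For the stated values, no term in (5) is truncated. The left side equals $t-1-\sum_{j=N}^{t-1}j\cdot(1/j)=N-1$.

(b) Put $W=2N-1$, so that $\sum_{i=1}^{W-1}(1-i/W)=N-1$. Rule (6) with $c_t=(t-1)/W$ gives
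$$
m_t\le\frac{t-1}{2N-1}. \tag{16}
$$
For the lower bound, take $c_t=(t-N)^+/W$ and write $t=N+j$. The sum in (6) equals $N-1+j(W-j)/(2W)$ for $1\le j\le W$, and $N-1$ for $j>W$. The reversed rule gives $m_t\ge(t-N)/W$. Both bounds on $\rho_{T,N}$ follow.

(c) For $t\ge N$, subtracting consecutive instances of (5) gives
$$
\sum_{s\le t}\min\{(1+m_s-m_t)^+,\ m_{t+1}-m_t\}=1.
$$
At least $N-1$ terms of (5) are positive at time $t+1$, and each contributes $m_{t+1}-m_t$ to this sum. Hence
$$
1/t\le m_{t+1}-m_t\le1/(N-1).
$$

By the Arzelà–Ascoli theorem, every subsequence of the functions $\theta\mapsto m_{\lceil N\theta\rceil}$ has a further subsequence converging locally uniformly to a continuous function $f$. This limit vanishes for $\theta\le1$, and is strictly increasing and unbounded for $\theta\ge1$. Dividing (5) by $N$ gives
$$
\int_0^\theta\bigl(1+f(s)-f(\theta)\bigr)^+ds=1\qquad(\theta\ge1).
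$$

Let $M$ be the inverse of $f$ on $\theta\ge1$, extended by zero to negative arguments. Integrating over level sets turns the last equation into $\int_{m-1}^m(M(m)-M(y))\,dy=1$, that is,
$$
M(m)=1+\int_{m-1}^mM(y)\,dy\qquad(m\ge0).
$$
This is the renewal equation of the uniform distribution. Its unique locally bounded solution is the classical function stated in the corollary. All subsequential limits therefore equal $M^{-1}$ on $\theta\ge1$, and the claim follows. ∎

## Appendix B. Proof of Proposition 12

The references in the lower bounds of Theorems 8 and 11 charge at power at most $r$, so those proofs are unchanged.

(a) Let $v(n)$ be the least nonnegative constant cap satisfying (4) on $[1,n]$, with $v(n)=v(T)$ for $n>T$. Use $q(t)=v(t+N-1)+B/(N-\kappa)$. It suffices to verify the interval condition in (4).

Suppose $I$ is a shortest interval violating it. Every subinterval of $I$ has excess at least $-B$. Otherwise, since the parts before and after it have excess at most $B_I$ and $B$, the excess of $I$ would be below $B_I$.

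Call a step *free* if $d(t)-q(t)>-r$. Free steps have excess at most $r$, and the other steps have excess $-r$. Hence any $N-1$ consecutive steps of $I$ contain at least
$$
k=\lceil(N-1-\kappa)/2\rceil\ge1
$$
free steps. List the free steps of $I$ as $j_1<\dots<j_n$. Then $j_{\min\{i+k,n\}}\le j_i+N-1$ for all $i$.

Put $j_0=\min I-1$, and define
$$
d'(i)=d(j_i)-r(j_i-j_{i-1}-1),\qquad w_i=v(j_i).
$$
For $i\le i'$, feasibility of the cap $v(j_{i'})$ on $[j_{i-1}+1,j_{i'}]$ gives (7) for $d'$ and $w$, with $\beta=B_I$. Apply Lemma 5 and (16) with horizon $k+1$. The excess of $I$ is at most
$$
\sum_{i=1}^n\bigl(d'(i)-q(j_i)\bigr)\le B_I+\frac{nB}{2k+1}-\frac{nB}{N-\kappa}\le B_I,
$$
a contradiction.

(b) Only the proofs of (F1) and (F2) used $r_c=\infty$. If $\varphi_t(q)\le r$ and $0\le\omega\le1$, then
$$
\varphi_t(q+\omega r)=\max\{\varphi_t(q)-\omega r,\,-r\}\le\Bigl(1-\frac\omega2\Bigr)\varphi_t(q)-\frac{\omega r}2. \tag{17}
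$$

For (F1), let $I$ have length $D$, and let $E_i$ be the total excess of its type-$i$ steps under $z$. Raise only the type-$i$ cap, by $\delta_i$.

- If $E_i\ge-2B$, then by (17) the new excess of $I$ is at most $B_I-\omega_iE_i/2-\mu_i\delta_i/2\le B_I-B$.
- If $E_i<-2B$, the other steps form at most two intervals, with total excess at most $B_I+B$. The excess of $I$ is then already below $B_I-B$.

The excess is convex and nonincreasing in the caps, so (F1) follows for all $\alpha$.

For (F2), inequality (17) replaces (14) by
$$
(1-\omega_i/2)\min\{B_H,r|H|\}-\omega_ir|H|/2 .
$$
For end pieces this is still at most $B_H-\omega_iB$, using $|H|\ge2\kappa$ when $1\in H$. For interior pieces it is at most $B-2\omega_iB$, since $\mu_i\ge4\kappa$. An interval of length $D$ has excess at most $B_I+2B-(\mu_1\delta_1+\mu_2\delta_2)/2\le B_I-B$. The rest of the proof of Theorem 11 is unchanged. ∎
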